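\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Efficiency of the conformal CUSUM procedure:\\ a correction and a simple proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  The efficiency theorem of Vovk, Nouretdinov, and Gammerman
  for the conformal CUSUM procedure is false as stated:
  its constant has to depend on the Bernoulli parameters.
  We prove a corrected version by two applications of Markov's inequality,
  and recover the original bound when the change is moderate.
\end{abstract}

\section{Introduction}

Page's \cite{Page} CUSUM procedure detects a change
by watching the growth of a likelihood ratio martingale (LRM).
Its conformal version \cite{Volkhonskiy}, \cite[Chap.~8]{book}
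watches a conformal test martingale (CTM) instead,
and so remains \emph{valid} for all IID data.
The question of its \emph{efficiency} is how much growth is lost after the changepoint.

For binary observations this question was explored experimentally by Vovk \cite{binary}.
Vovk, Nouretdinov, and Gammerman \cite{VNG}
introduced the canonical asymptotically optimal (CAO) CTM
and stated, as their Theorem~5, a finite-sample bound on how far it falls behind the LRM.
(We always refer to the arXiv version of \cite{VNG},
and have not compared it with the later proceedings version.)
Their argument, the only one we know of,
conditions on the pre-change data, controls those data by Hoeffding's inequality,
applies a martingale Chernoff bound \cite{KQ} to the dependent post-change steps,
and solves a quadratic equation to invert that bound.
More recently, Bhattacharyya and Ramdas \cite{BR} obtained results of a different kind,
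on the asymptotic detection delays of conformal procedures.

Theorem~5 of \cite{VNG} cannot be proved as printed, because it has counterexamples.
Its proof omits a factor of $\theta_1/\theta_0$,
the ratio of the post-change to the pre-change parameter.
For all values of the parameters we prove a bound
that is stronger than the one obtained by restoring this factor.
For moderate changes, including the one in the Bernoulli efficiency experiment of \cite{VNG},
it is also stronger than the printed bound.

From \cite{VNG} we keep the idea of counting the steps at which the two martingales disagree,
and the division of the error probability into halves.
The simplification comes from replacing the running number of 1s in every p-value
by the final number of 1s.
Once this single quantity is bounded,
the number of steps at which the CTM loses is at most a binomial random variable.
The standard exponential form of Markov's inequality \cite{Chernoff} handles both variables,
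and there is no need for conditioning, martingale inequalities,
Hoeffding's inequality, or the quadratic equation.

The two martingales are defined in Sect.~\ref{sec:setting},
and the corrected theorem is stated in Sect.~\ref{sec:upper}.
In Sect.~\ref{sec:lower} we give a counterexample to the original statement
and estimate the best possible constant.
Section~\ref{sec:conclusion} lists two open questions.

\section{Conformal and likelihood ratio martingales}
\label{sec:setting}

Let $\theta_0,\theta_1\in(0,1)$, and let $N_0$ and $N_1$ be positive integers.
The observations $z_1,\dots,z_{N_0+N_1}$ are independent;
the first $N_0$ are Bernoulli with parameter $\theta_0$,
and the remaining $N_1$ are Bernoulli with parameter $\theta_1$.
The \emph{likelihood ratio} at step $i$ is $L_i:=L(z_i)$, where
\[
  L(1):=\frac{\theta_1}{\theta_0},
  \qquad
  L(0):=\frac{1-\theta_1}{1-\theta_0},
\]
and we set $B:=\left|\ln(L(1)/L(0))\right|$.
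If $\theta_0=\theta_1$, both martingales are constant and there is nothing to prove.
Interchanging the labels 0 and 1 affects neither martingale nor $B$.
We therefore assume throughout that $\theta_1>\theta_0$;
in the opposite case, read $1-\theta_0$ and $1-\theta_1$
for $\theta_0$ and $\theta_1$ in our results.

Let $K_i:=z_1+\dots+z_i$,
and let $\tau_1,\tau_2,\dots$ be uniform on $(0,1]$,
independent of each other and of the observations.
With $L$ as nonconformity measure, the $i$th \emph{conformal p-value} is
\begin{align}
  p_i
  &:=
  \frac{|\{j\le i:L_j>L_i\}|+\tau_i|\{j\le i:L_j=L_i\}|}{i}\notag\\
  &\phantom{:}=
  \begin{cases}
    \tau_i K_i/i & \text{if $z_i=1$}\\
    K_i/i+\tau_i(1-K_i/i) & \text{if $z_i=0$}.
  \end{cases}
  \label{eq:p}
\end{align}
The \emph{CAO betting function} $f$ equals $L(1)$ for $p\le\theta_0$ and $L(0)$ for $p>\theta_0$.
At step $i$ the LRM is multiplied by $L_i$ and the CAO CTM by $f(p_i)$,
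so their post-change growth is compared by
\[
  D_n
  :=
  \ln\frac{L_{N_0+1}\dots L_{N_0+n}}{f(p_{N_0+1})\dots f(p_{N_0+n})},
  \quad
  n=1,\dots,N_1.
\]
Call a post-change step $i$ a \emph{loss} if $z_i=1$ and $p_i>\theta_0$,
and a \emph{gain} if $z_i=0$ and $p_i\le\theta_0$.
A loss contributes $B$ to $D_n$, a gain contributes $-B$,
and any other step contributes $0$.

Let us say that a constant $C\ge0$ is \emph{feasible} for $(\theta_0,\theta_1)$ if,
for all $N_0$, $N_1$, and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:feasible}
  \max_{n\le N_1}D_n
  \le
  B
  \left(
    \ln\frac{2}{\epsilon}
    +
    C N_1\sqrt{\frac{\ln\frac{4}{\epsilon}}{2N_0}}
    +
    \frac{C}{2}\,\frac{N_1(N_1+1)}{N_0}
  \right)
\end{equation}
with probability at least $1-\epsilon$.
In this terminology, \cite[Theorem~5]{VNG} asserts that $C=5$ is always feasible.

\section{Efficiency: The corrected bound}
\label{sec:upper}

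The size of the change enters our bound through $B$ and through
\[
  \rho:=\theta_1^2/\theta_0.
\]

\begin{theorem}\label{thm:main}
  For all $N_0$, $N_1$, and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
  \begin{equation}\label{eq:main}
    \max_{n\le N_1}D_n
    \le
    B
    \left(
      \ln\frac{2}{\epsilon}
      +
      (e-1)N_1\sqrt{\frac{2\rho\ln\frac{2}{\epsilon}}{N_0}}
      +
      (e-1)\frac{\rho N_1^2}{N_0}
    \right).
  \end{equation}
\end{theorem}

\noindent
Comparing \eqref{eq:main} with \eqref{eq:feasible} term by term, we see that
\[
  C=2(e-1)\max(\sqrt\rho,\rho)
\]
is feasible.
This has two consequences:
\begin{itemize}
\item
  The original bound, with $C=5$, holds whenever $\rho\le1.45$.
  For the change from $0.5$ to $0.6$ in \cite[Fig.~1]{VNG} we may take $C=2.92$.
\item
  Since $\max(\sqrt\rho,\rho)\le\theta_1/\theta_0$,
  the original bound holds for all parameters
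  once $5$ is replaced by $5\theta_1/\theta_0$, or even by $3.44\,\theta_1/\theta_0$.
\end{itemize}
The qualitative conclusion of \cite{VNG} therefore stands:
for fixed parameters, the CAO CTM keeps up with the LRM, to within a constant factor,
for about $\sqrt{N_0}$ steps.

Theorem~\ref{thm:main} is proved from first principles in Appendix~\ref{app:main}.

\section{Efficiency: Necessity of the correction}
\label{sec:lower}

When 1s are very rare before the change,
a single 1 already lifts their frequency far above $\theta_0$,
and the CAO CTM then loses on nearly every 1.

\begin{proposition}\label{prop:example}
  Let $\theta_0=10^{-8}$, $\theta_1=0.999$, $N_0=10^4$, $N_1=10$, and $\epsilon=0.1$.
  Then \eqref{eq:feasible} with $C=5$ fails with probability at least $0.98$.
\end{proposition}

\begin{proof}
  With probability $0.999^{20}\ge0.98$,
  all ten post-change steps have $z_i=1$ and $\tau_i>10^{-3}$.
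  By \eqref{eq:p}, each of them then has $p_i>10^{-3}/10010>\theta_0$, and so $D_{10}=10B$.
  The right-hand side of \eqref{eq:feasible} is less than $B(3+0.68+0.03)<4B$.
\end{proof}

The error in \cite[Appendix~A]{VNG} is in the expected number of ``anomalous'' steps
(our losses and gains).
An upper bound on the distance between $\theta_0$ and the frequency of 1s
is used there as an upper bound on the probability of such a step.
By \eqref{eq:p}, however, the probability of a loss at step $i$ given the past is
\[
  \frac{\theta_1}{t}\,(t-\theta_0)^+,
  \quad\text{where }
  t:=\frac{K_{i-1}+1}{i}.
\]
For $t$ near $\theta_0$, the extra factor $\theta_1/t$ is near $\theta_1/\theta_0$.
Multiplying the estimate of the expectation in \cite{VNG} by $\theta_1/\theta_0$
leads to the constant $5\theta_1/\theta_0$ mentioned above.

The failure is not confined to extreme parameters.
The next proposition, which is not needed for Theorem~\ref{thm:main},
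bounds the best constant from both sides.

\begin{proposition}\label{prop:sharp}
  Set $\kappa:=\theta_1(\theta_1-\theta_0)/\theta_0=\rho-\theta_1$.
  No constant below $\kappa$ is feasible,
  whereas $(e-1)\max(2\sqrt\rho,\kappa)$ is feasible.
\end{proposition}

\noindent
Thus the original statement is true for $\rho\le2.1$ and false for $\kappa>5$,
in particular for $\rho\ge6$.
It is false, for example, for the pair $(0.1,0.9)$ of \cite[Fig.~7]{VNG}, where $\kappa=7.2$.
For $\rho\ge6$ we have $\kappa\ge2\sqrt\rho$,
so the best constant is determined to within a factor of $e-1$.
The proof is in Appendix~\ref{app:sharp}.

\section{Conclusion}
\label{sec:conclusion}

The efficiency bound of \cite{VNG} holds, and has an elementary proof,
once its constant is allowed to grow with $\theta_1^2/\theta_0$.
Such growth is unavoidable.
We leave two questions open:
\begin{itemize}
\item
  For exactly which parameters is $5$ feasible?
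  Our results do not decide the pairs with $2.1<\rho\le5+\theta_1$.
\item
  The quantity $\rho$ differs by less than 1
  from the second moment of the likelihood ratio under the pre-change distribution.
  Does this moment play the same role beyond the Bernoulli case?
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Set $\ell:=\ln\frac{2}{\epsilon}$.
If $X$ is a sum of independent indicators with means $q_j$ and $s>0$, then
\[
  \E e^{sX}=\prod_j\bigl(1+q_j(e^s-1)\bigr)\le\exp\bigl((e^s-1)\E X\bigr),
\]
and so, by Markov's inequality,
\begin{equation}\label{eq:Markov}
  sX\le\ell+(e^s-1)\E X
  \quad\text{with probability at least $1-\epsilon/2$}.
\end{equation}
We use this twice.
Let $m_0:=\theta_0N_0$ and $m_1:=\theta_1N_1$ be the expected numbers of 1s
before and after the change, and set
\[
  \lambda:=\sqrt{2\ell/m_0},
  \qquad
  d:=\lambda+m_1/m_0.
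\]

First apply \eqref{eq:Markov} with $s=\lambda$ to the total number of 1s, $K:=K_{N_0+N_1}$.
Since $\ell=m_0\lambda^2/2\le(\lambda^2/2)\E K$
and $\lambda^2/2\le\int_0^\lambda te^t\,\mathrm{d}t=\lambda e^\lambda-(e^\lambda-1)$,
we obtain
\begin{equation}\label{eq:K}
  K\le e^\lambda\,\E K=e^\lambda(m_0+m_1)\le m_0e^d.
\end{equation}

Next apply \eqref{eq:Markov} with $s=1$
to the number $Y$ of post-change steps with $z_i=1$ and $\tau_i>e^{-d}$.
This number is binomial with mean $m_1(1-e^{-d})\le m_1d$, so we obtain
\begin{equation}\label{eq:Y}
  Y\le\ell+(e-1)m_1d.
\end{equation}

With probability at least $1-\epsilon$, both \eqref{eq:K} and \eqref{eq:Y} hold.
In that case every loss $i$ satisfies
\[
  \theta_0<p_i=\tau_i\frac{K_i}{i}\le\tau_i\frac{K}{N_0}\le\tau_i\theta_0e^d,
\]
and so is counted by $Y$.
Hence $D_n\le BY\le B(\ell+(e-1)m_1d)$ for all $n\le N_1$.
This is \eqref{eq:main}, because $m_1d=N_1\sqrt{2\rho\ell/N_0}+\rho N_1^2/N_0$.
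\qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

We begin with the lower bound.
Fix $\theta_0$, $\theta_1$, and $\epsilon\in(0,1)$,
take $N_0:=N^3$ and $N_1:=N^2$, and let $N\to\infty$.
By Kolmogorov's inequality,
$\P(\max_i|K_i-\E K_i|\ge x)\le(N_0+N_1)/x^2$ for $x>0$.
Therefore, uniformly in $n\le N_1$,
\[
  t_n
  :=
  \frac{K_{N_0+n}}{N_0+n}
  =
  \theta_0+(\theta_1-\theta_0)\frac{n}{N^3}+O_{\P}(N^{-3/2}).
\]
Given all the observations, the p-values are independent.
By \eqref{eq:p}, the conditional probabilities of a loss and of a gain at step $N_0+n$
are, with $0/0:=0$ and again uniformly in $n$,
\begin{align*}
  z_{N_0+n}\frac{(t_n-\theta_0)^+}{t_n}
  &=
  \frac{\theta_1-\theta_0}{\theta_0}\,\frac{n z_{N_0+n}}{N^3}+O_{\P}(N^{-3/2}),\\
  (1-z_{N_0+n})\frac{(\theta_0-t_n)^+}{1-t_n}
  &=
  O_{\P}(N^{-3/2}).
\end{align*}
Chebyshev's inequality gives $\sum_{n\le N_1}nz_{N_0+n}=\theta_1N^4/2+O_{\P}(N^3)$.
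So $D_{N_1}/B$ has conditional mean $\kappa N/2+O_{\P}(\sqrt N)$.
Its conditional variance is at most the sum of all these probabilities, which is $O_{\P}(N)$.
Thus $D_{N_1}/(BN)\to\kappa/2$ in probability,
while the right-hand side of \eqref{eq:feasible} divided by $BN$ tends to $C/2$.
If $C<\kappa$, the probability of \eqref{eq:feasible} tends to $0$.

For the upper bound we repeat the argument of Appendix~\ref{app:main}, in the same notation,
with a threshold that depends on the step.
Ville's inequality \cite{Ville} says that a nonnegative supermartingale starting from 1
ever reaches $2/\epsilon$ with probability at most $\epsilon/2$.
If $X_i$ are the partial sums of independent indicators,
then $\exp(sX_i-(e^s-1)\E X_i)$ is such a supermartingale,
by the computation preceding \eqref{eq:Markov}.
(It is the independent case of the supermartingale in \cite[Appendix~B]{VNG}.)
So \eqref{eq:Markov} holds for all partial sums simultaneously.

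Since $\E K_{N_0+n}\ge m_0$, the argument for \eqref{eq:K} now shows that,
with probability at least $1-\epsilon/2$, for all $n\le N_1$,
\[
  t_n
  \le
  e^\lambda\,\E t_n
  \le
  e^\lambda\left(\theta_0+(\theta_1-\theta_0)\frac{n}{N_0}\right)
  \le
  \theta_0e^{d_n},
  \qquad
  d_n:=\lambda+\frac{\kappa n}{\theta_1N_0}.
\]
In that case a loss at step $N_0+n$ implies the event
$\{z_{N_0+n}=1,\ \tau_{N_0+n}>e^{-d_n}\}$.
These $N_1$ events are independent, and their probabilities sum to at most
\[
  \mu
  :=
  \theta_1\sum_{n=1}^{N_1}d_n
  =
  2\sqrt\rho\,N_1\sqrt{\frac{\ell}{2N_0}}+\frac{\kappa}{2}\,\frac{N_1(N_1+1)}{N_0}.
\]
By \eqref{eq:Markov} with $s=1$ and the union bound,
$\max_nD_n\le B(\ell+(e-1)\mu)$ with probability at least $1-\epsilon$.
This implies \eqref{eq:feasible} with $C=(e-1)\max(2\sqrt\rho,\kappa)$.
\qed

\begin{thebibliography}{9}
\bibitem{BR}
Swapnaneel Bhattacharyya and Aaditya Ramdas.
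\newblock Optimal distribution-free sequential change detection with conformal martingales.
\newblock Technical Report arXiv:2609.27179, September 2026.

\bibitem{Chernoff}
Herman Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis
  based on the sum of observations.
\newblock {\em Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem{KQ}
William Kuszmaul and Qi~Qi.
\newblock The multiplicative version of Azuma's inequality,
  with an application to contention analysis.
\newblock Technical Report arXiv:2102.05077, February 2021.

\bibitem{Page}
Ewan~S. Page.
\newblock Continuous inspection schemes.
\newblock {\em Biometrika}, 41:100--115, 1954.

\bibitem{Ville}
Jean Ville.
\newblock {\em \'Etude critique de la notion de collectif}.
\newblock Gauthier-Villars, Paris, 1939.

\bibitem{Volkhonskiy}
Denis Volkhonskiy, Evgeny Burnaev, Ilia Nouretdinov, Alex Gammerman, and Vladimir Vovk.
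\newblock Inductive conformal martingales for change-point detection.
\newblock {\em Proceedings of Machine Learning Research}, 60:132--153, 2017.

\bibitem{binary}
Vladimir Vovk.
\newblock Conformal testing in a binary model situation.
\newblock Technical Report arXiv:2104.01885, April 2021.

\bibitem{book}
Vladimir Vovk, Alex Gammerman, and Glenn Shafer.
\newblock {\em Algorithmic Learning in a Random World}.
\newblock Springer, Cham, second edition, 2022.

\bibitem{VNG}
Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman.
\newblock Validity and efficiency of the conformal CUSUM procedure.
\newblock Technical Report arXiv:2412.03464, December 2024.
\newblock Proceedings version:
  {\em Proceedings of Machine Learning Research}, 266:576--594, 2025.
\end{thebibliography}
\end{document}
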